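# A universal restricted isometry condition for sparse recovery from subexponential measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lecué proved that a signed version of iterative hard thresholding recovers all $s$-sparse vectors under an $\ell_1$-type restricted isometry property of order about $32\gamma^4s$, where $\gamma$ is a condition number attached to the law of the matrix entries. For $\ell_1$-minimization, the known order is proportional to $\gamma^2s$. We remove the dependence on the law altogether. A single polynomial-time hard thresholding algorithm, which is not told the law, achieves stable and robust recovery whenever $\delta_{2s}$ is below an absolute constant, for every centered integrable law. No such statement is true for $\ell_1$-minimization or for the original iteration. For the latter, we lower the order to $O(\gamma^2s)$ for all $s$, and to $79s$ for large $s$.

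*Key words and phrases:* compressive sensing, hard thresholding, restricted isometry property, condition number, subexponential random variable.

*AMS classification:* 94A12, 65F10, 46B09.

---

The problem studied here is the reconstruction of an $s$-sparse vector $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf{Ax}+\mathbf e\in\mathbb R^m$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent random variables with a common law $\mu$ satisfying $\mathbb E\xi=0$ and $\mathbb E|\xi|=1$. This law defines the norm

$$/\!\!/\mathbf z/\!\!/:=\mathbb E\Big|\sum_jz_j\xi_j\Big|. \tag{1}$$

For $\mathbf A\in\mathbb R^{m\times N}$, let $\delta_t$ be the least $\delta\ge0$ such that

$$(1-\delta)/\!\!/\mathbf z/\!\!/\le\|\mathbf{Az}\|_1\le(1+\delta)/\!\!/\mathbf z/\!\!/\qquad\text{for all $t$-sparse }\mathbf z\in\mathbb R^N. \tag{2}$$

This property is due to Foucart and Lai [4]. They showed that if $\mu$ is subexponential and the entries of $m\mathbf A$ are drawn independently from $\mu$, then $\delta_t$ is small with high probability for $m\asymp t\ln(eN/t)$. When $\sigma^2:=\mathbb E\xi^2$ is finite, one has

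$$\alpha\|\mathbf z\|_2\le/\!\!/\mathbf z/\!\!/\le\beta\|\mathbf z\|_2,\qquad\gamma:=\beta/\alpha, \tag{3}$$

with $\alpha\ge1/\sqrt8$ and $\beta\le\sigma$. Foucart and Lecué [5] introduced the iteration

$$\mathbf x^0=\mathbf 0,\qquad\mathbf x^{n+1}=H_k\Big(\mathbf x^n+\frac{\|\mathbf y-\mathbf{Ax}^n\|_1}{b^2}\,\mathbf A^*\mathrm{sgn}(\mathbf y-\mathbf{Ax}^n)\Big), \tag{4}$$

where $H_k$ retains $k$ entries of largest modulus. Their main theorem takes $k=\lceil16\gamma^4\rceil s$ and $b=\beta$, and assumes $\delta_{2k+s}<1/8$. It concludes that every cluster point lies within Euclidean distance $d\|\mathbf{Ax}_{\overline S}+\mathbf e\|_1$ of $\mathbf x_S$ whenever $|S|=s$, with $d$ depending on $\alpha$, $\beta$ and $\delta_{2k+s}$.

To our knowledge, all guarantees derived from (2) for a general law pass through (3) and lose a power of $\gamma$. For $\ell_1$-minimization the required order is proportional to $\gamma^2s$, see [4], and [3] for a low-rank analogue. Orders that are absolute multiples of $s$ are known in two special cases: a Euclidean outer norm, see [15] and its references, and adjacency matrices of expanders, where the outer norm is the $\ell_1$-norm [1]. Small-ball arguments [8] avoid (2), but their constants also depend on the law. In the related problem of sparse least squares, a polynomial loss in the condition number is unavoidable for efficient algorithms under a small-set expansion hypothesis [9].

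This note shows that under (2) the loss can be avoided entirely. The algorithm follows the enlarge, fit and prune pattern of [11], with a new rule for enlarging the support. Fix

$$\varepsilon:=10^{-4},\qquad K:=10^9,\qquad J:=10^{12}.$$

We write $\mathbf 1_j$ for the $j$th basis vector. For an index set $T$, let $\mathbf z^T$ minimize $\|\mathbf y-\mathbf{Az}\|_1$ over vectors supported on $T$, and let $R(T)$ be the minimum. If $R(T)=0$, put $\mathbf r:=\mathbf 0$ and $T^+:=T$. Otherwise put $\mathbf r:=(\mathbf y-\mathbf{Az}^T)/R(T)$. Linear programming duality then provides $\mathbf v\in\mathbb R^m$ with

$$\|\mathbf v\|_\infty\le1,\qquad(\mathbf A^*\mathbf v)_T=\mathbf 0,\qquad\langle\mathbf v,\mathbf r\rangle=1, \tag{5}$$

and we define $T^+:=T\cup T'\cup T''$ as follows.

The set $T'$ indexes $Ks$ entries of $\mathbf A^*\mathbf v$ of largest modulus (all entries if $Ks\ge N$). It collects columns that correlate with the residual.

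The set $T''$ collects columns whose entries cover the residual. For $\mathbf w\in\mathbb R^N$, let

$$\Omega_i(\mathbf w):=\Big(\sum_jA_{i,j}^2w_j^2\Big)^{1/2},\qquad\Phi(\mathbf w):=\sum_i\psi\big(r_i,\Omega_i(\mathbf w)\big),\qquad\psi(r,\omega):=|r|+\omega-\sqrt{r^2+\omega^2}.$$

For $a$ in the grid $\mathcal G:=\{2,1,\frac12,\dots,2^{-\lceil\log_2s\rceil}\}$, let $\ell(a)$ be the largest $\ell\in\{1,\dots,s\}$ with $a\sum_i\Omega_i(\mathbf 1_1+\dots+\mathbf 1_\ell)\le3$. Start from $\mathbf w=\mathbf 0$. As long as some $j\notin\mathrm{supp}(\mathbf w)$ and $a\in\mathcal G$ satisfy

$$\Phi(\mathbf w+a\mathbf 1_j)-\Phi(\mathbf w)\ge\varepsilon/\ell(a), \tag{6}$$

pick one such pair and set $w_j:=a$. The final support of $\mathbf w$ is $T''$.

The iteration starts at $\mathbf x^0=\mathbf 0$ and reads

$$T_0:=\mathrm{supp}(\mathbf x^n),\qquad T_{q+1}:=T_q^+\quad(0\le q<J),\qquad\mathbf x^{n+1}:=H_s(\mathbf z^{T_J}). \tag{7}$$

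A simpler rule replaces (7) when $s$ is below an absolute constant $s_0$. Grow a binary tree from the root $\emptyset$. A node $T$ with $|T|<s$ has the children $T\cup\{j_+\}$ and $T\cup\{j_-\}$, where

$$j_\pm\in\operatorname*{argmin}_{j\notin T}\int_0^4\|\mathbf r\mp t\mathbf A\mathbf 1_j\|_1\,dt. \tag{8}$$

For all $n\ge1$, set $\mathbf x^n:=\mathbf z^T$, where $T$ is a leaf with smallest $R(T)$.

In both cases the inputs are $\mathbf A$, $\mathbf y$ and $s$ only. One iteration takes $O(smN\ln(2s))$ operations, plus $O(1)$ least absolute deviations fits with $m$ equations and $O(s)$ unknowns. Our main result is the following.

**Theorem 1.** *There are absolute constants $c,d,s_0>0$ with the following property. Let $\mu$ be any law with $\mathbb E\xi=0$ and $\mathbb E|\xi|=1$, and let $\mathbf A$ satisfy (2) with*

$$\delta_{2s}\le c.$$

*Then, for all $\mathbf x\in\mathbb R^N$, all $\mathbf e\in\mathbb R^m$ and all index sets $S$ of size $s$, the $s$-sparse vectors $\mathbf x^n$ computed as above from $\mathbf y=\mathbf{Ax}+\mathbf e$ satisfy*

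$$\frac{\|\mathbf x_S-\mathbf x^n\|_2}{\sqrt8}\le/\!\!/\mathbf x_S-\mathbf x^n/\!\!/\le6\cdot2^{-n}/\!\!/\mathbf x_S/\!\!/+d\,\|\mathbf{Ax}_{\overline S}+\mathbf e\|_1,\qquad n\ge0. \tag{9}$$

The second result concerns the iteration (4) itself. Let $\alpha_j$ be the largest constant such that $/\!\!/\mathbf z/\!\!/\ge\alpha_j\|\mathbf z\|_1/\sqrt j$ for all $j$-sparse $\mathbf z$. Note that $\alpha_j\ge\alpha$.

**Theorem 2.** *Let $k>s$ and $b>0$ be such that $/\!\!/\mathbf z/\!\!/\le b\|\mathbf z\|_2$ for all $(2k+s)$-sparse $\mathbf z$ and*

$$k-s\ge\frac{15\,b^4}{\alpha_s^2\,\alpha_{k-s}^2}\,s. \tag{10}$$

*If $\delta_{2k+s}\le1/8$, then for all $\mathbf x$, $\mathbf e$, $S$ as above, the iterates (4) satisfy*

$$\|\mathbf x_S-\mathbf x^n\|_2\le\frac32\Big(1-\frac1{600b^2}\Big)^n\|\mathbf x_S\|_2+d\,\|\mathbf{Ax}_{\overline S}+\mathbf e\|_1 \tag{11}$$

*with an absolute constant $d$. If $\sigma<\infty$, the requirements on $k$ and $b$ are met*

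*(a) by $k=39s$ and $b=\sigma$, once $s$ exceeds a number depending only on $\mu$;*

*(b) by $k=\lceil1+12000\gamma^2\rceil s$ and a suitable $b\le\beta$, for every $s$.*

**Remark.** The two statements compare with earlier results as follows.

(i) Theorem 2 contains the theorem of [5], since $k=\lceil16\gamma^4\rceil s$ and $b=\beta$ satisfy (10). It also makes $d$ absolute and reduces the number of iterations per halving of the error bound from $O(\gamma^4)$ to $O(\gamma^2)$.

(ii) Theorem 1 is uniform over all laws, including those of infinite variance. Its constants are far from practical. In particular, $c$ is much smaller than $1/8$, and we do not compute it.

(iii) Theorem 1 is false for $\ell_1$-minimization and for (4), whatever absolute constants are used for the order and the threshold. Let $\xi=\pm1/p$ with probability $p/2$ each and $\xi=0$ otherwise, so that $\gamma^2\le8/p$. Considering the events on which exactly one summand of (1) is nonzero gives

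$$(1-p)^{t-1}\|\mathbf z\|_1\le/\!\!/\mathbf z/\!\!/\le\|\mathbf z\|_1\qquad\text{for $t$-sparse }\mathbf z. \tag{12}$$

Take any $m\ge2/p$. Let the first column of $\mathbf A$ have all entries equal to $(1-p)/m$, and let the other $m$ columns form the identity matrix. If $tp\le1/2$, then $(1-2tp)\|\mathbf z\|_1\le\|\mathbf{Az}\|_1\le\|\mathbf z\|_1$ for $t$-sparse $\mathbf z$. Hence $\delta_t\le2tp\le16t/\gamma^2$.

Now let $\mathbf y=\mathbf A\mathbf 1_1$. The other columns represent $\mathbf y$ with coefficients of $\ell_1$-norm $1-p$, so $\ell_1$-minimization fails. The iteration (4) also fails, for every $k\le m/2$ and all stepsizes. Indeed, if $x^n_1=0$, then $\mathbf A^*\mathrm{sgn}(\mathbf y-\mathbf{Ax}^n)$ has at least $k$ entries equal to $1$ outside $\mathrm{supp}(\mathbf x^n)$, while its first entry has modulus at most $1-p$. So $x^{n+1}_1=0$. This also shows that the factor $\gamma^2$ in Theorem 2(b) cannot be improved when $s=1$.

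Four lemmas lead to Theorem 1. We use the notation

$$Z_{\mathbf z}:=\sum_jz_j\xi_j,\qquad Q_{\mathbf z}:=\Big(\sum_jz_j^2\xi_j^2\Big)^{1/2},\qquad\|\mathbf z\|_\mu:=\mathbb EQ_{\mathbf z},\qquad M(a):=\mathbb E\frac{a^2\xi^2}{1+|a\xi|}.$$

The norm $\|\cdot\|_\mu$ is invariant under permutations, nondecreasing in each $|z_j|$, and at most $\|\cdot\|_1$. The first lemma is essentially classical. Its part (c) is a form of the Orlicz space description of (1) given in [2].

**Lemma 3.** *For every $\mathbf z\in\mathbb R^N$ and every index set $T$:*

*(a) $/\!\!/\mathbf z_T/\!\!/\le/\!\!/\mathbf z/\!\!/$, $\ \|\mathbf z\|_\infty\le/\!\!/\mathbf z/\!\!/\le\|\mathbf z\|_1$, and $\frac12/\!\!/\mathbf z/\!\!/\le\|\mathbf z\|_\mu\le\sqrt8/\!\!/\mathbf z/\!\!/$;*

*(b) $\sum_q\|\mathbf z_{U_q}\|_\mu^2\le\|\mathbf z\|_\mu^2$ for disjoint sets $U_q$, and in particular $\|\mathbf z\|_2\le\|\mathbf z\|_\mu$;*

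*(c) $\|\mathbf z\|_\mu-1\le\sum_jM(z_j)\le\max\{1,\|\mathbf z\|_\mu\}^2$;*

*(d) if $\mathbf z$ and $\mathbf w$ are supported on a common set of size at most $t$, then*

$$\Big|\sum_i\sqrt{(\mathbf{Az})_i^2+\Omega_i(\mathbf w)^2}-\mathbb E\sqrt{Z_{\mathbf z}^2+Q_{\mathbf w}^2}\Big|\le\delta_t\,\mathbb E\sqrt{Z_{\mathbf z}^2+Q_{\mathbf w}^2}.$$

*Proof.* The first two claims of (a) follow from Jensen's inequality and the triangle inequality. The third follows from symmetrization, which costs a factor $2$ in each direction, and from Khintchine's inequality $\|\mathbf a\|_2/\sqrt2\le\mathbb E|\sum_j\pm a_j|\le\|\mathbf a\|_2$, see [14].

Part (b) is Jensen's inequality for the Euclidean norm of the random vector $(Q_{\mathbf z_{U_q}})_q$.

For (c), put $X_j:=z_j\xi_j$ and $Q:=Q_{\mathbf z}$. The lower bound follows from $\sum_jX_j^2/(1+|X_j|)\ge Q^2/(1+Q)\ge Q-1$. For the upper bound, let $\rho:=\max\{1,\|\mathbf z\|_\mu\}$. Since $\mathbb E(Q\,|\,X_j)\le|X_j|+\rho$, the conditional Jensen inequality gives, with $0/0:=0$,

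$$\rho\ge\sum_j\mathbb E\frac{X_j^2}{Q}\ge\sum_j\mathbb E\frac{X_j^2}{|X_j|+\rho}\ge\frac1\rho\sum_jM(z_j).$$

For (d), apply (2) to the vector $g_0\mathbf z+(g_jw_j)_j$, where $g_0,\dots,g_N$ are independent standard Gaussian variables, and take expectations. □

For the classical restricted isometry constants, one has $\delta_{Ds}\le D\delta_{2s}$, see [11]. That argument relies on the Euclidean structure. The next lemma is a substitute for (2), uniform in the law. Its use of analytic continuation is in the spirit of the equimeasurability theorem [13].

**Lemma 4.** *For every integer $D\ge1$ and every $\eta>0$, there are $\delta\in(0,1)$ and $s_0$, depending only on $D$ and $\eta$, such that $s\ge s_0$ and $\delta_s\le\delta$ imply $\delta_{Ds}\le\eta$.*

*Proof.* Put $\Delta(\mathbf z):=\|\mathbf{Az}\|_1-/\!\!/\mathbf z/\!\!/$, and fix a $Ds$-sparse $\mathbf z$ with $/\!\!/\mathbf z/\!\!/=1$. We must show that $|\Delta(\mathbf z)|\le\eta$. Cutting $\mathbf z$ into $D$ pieces that are $s$-sparse and using Lemma 3(a),(d), we get

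$$\|\mathbf{Az}\|_1\le2D,\qquad\sum_i\Omega_i(\mathbf z)+\mathbb EQ_{\mathbf z}\le9D. \tag{13}$$

The plan is to multiply the entries of $\mathbf z$ by random factors of mean one, and to move analytically from factors that are mostly zero to factors that are nearly constant.

For $\lambda>0$, let $\theta_\lambda(t):=-\mathrm it/(1-\mathrm it/\lambda)$. Then $e^{-\theta_\lambda}$ is the characteristic function of a compound Poisson variable with rate $\lambda$ and exponential jumps of mean $1/\lambda$. This variable has mean $1$ and variance $2/\lambda$. Let $\lambda_0:=1/(4D)$, and fix $\lambda_1\ge1$ with $9D\sqrt{2/\lambda_1}\le\eta/2$. Put

$$\chi_\zeta:=(1-\zeta)\theta_{\lambda_0}+\zeta\theta_{\lambda_1}.$$

For $\zeta\in[0,1]$, let $c_1,\dots,c_N$ be independent with characteristic function $e^{-\chi_\zeta}$. Each has mean $1$ and variance at most $8D$, and is nonzero with probability at most $\lambda_0+\zeta\lambda_1$. Write $\mathbf{cz}:=(c_jz_j)_j$ and $f_{\mathbf a}(\zeta):=\mathbb E|\langle\mathbf c,\mathbf a\rangle|$. Then

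$$F(\zeta):=\mathbb E\,\Delta(\mathbf{cz})=\sum_if_{(A_{i,j}z_j)_j}(\zeta)-\mathbb E_\xi f_{(\xi_jz_j)_j}(\zeta). \tag{14}$$

The vectors indexing $f$ in (14) have Euclidean norms $\Omega_i(\mathbf z)$ and $Q_{\mathbf z}$.

At $\zeta=1$, the number $f_{\mathbf a}(1)$ differs from $|\sum_ja_j|$ by at most $\sqrt{2/\lambda_1}\|\mathbf a\|_2$. So (13) gives

$$|F(1)-\Delta(\mathbf z)|\le\eta/2. \tag{15}$$

For $0\le\zeta\le\zeta_0:=\lambda_0/\lambda_1$, the number of nonzero entries of $\mathbf{cz}$ is binomial with mean at most $s/2$. By Chebyshev's inequality, the event $\mathcal B$ that it exceeds $s$ has probability at most $2/s$. Outside $\mathcal B$ we have $|\Delta(\mathbf{cz})|\le\delta/\!\!/\mathbf{cz}/\!\!/$, and $\mathbb E/\!\!/\mathbf{cz}/\!\!/\le1+3\sqrt{8D}$. On $\mathcal B$ we use the Cauchy–Schwarz bound

$$\mathbb E\big(1_{\mathcal B}|\langle\mathbf c,\mathbf a\rangle|\big)\le\sqrt{2/s}\,\Big(\Big|\sum_ja_j\Big|+\sqrt{8D}\,\|\mathbf a\|_2\Big)$$

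together with (13). This yields, with $C_0$ depending only on $D$,

$$|F(\zeta)|\le C_0(\delta+s^{-1/2})\qquad(0\le\zeta\le\zeta_0). \tag{16}$$

We now extend $F$ to complex $\zeta$. The constants below depend only on $\lambda_0$ and $\lambda_1$. For real $t$,

$$\mathrm{Re}\,\theta_\lambda(t)=\frac{\lambda t^2}{\lambda^2+t^2},\qquad|\theta_{\lambda_1}(t)-\theta_{\lambda_0}(t)|=\frac{(\lambda_1-\lambda_0)t^2}{\sqrt{(\lambda_0^2+t^2)(\lambda_1^2+t^2)}},$$

and these quantities are all comparable to $\min\{t^2,1\}$. Hence there is a bounded, convex, open set $\mathcal U\subset\mathbb C$ containing $[0,1]$, depending only on $\lambda_0$ and $\lambda_1$, such that $\mathrm{Re}\,\chi_\zeta(t)\ge0$ for all $\zeta\in\mathcal U$ and $t\in\mathbb R$.

Let $\phi_\zeta(t):=\exp(-\sum_j\chi_\zeta(ta_j))$. The map $w\mapsto e^{-w}$ is bounded by $1$ and $1$-Lipschitz on the closed right half-plane. Therefore

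$$|\phi_0(t)-\phi_\zeta(t)|\le\min\{2,C_1t^2\|\mathbf a\|_2^2\}\qquad(\zeta\in\mathcal U). \tag{17}$$

The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos ty)\,t^{-2}dt$ gives, for $\zeta\in[0,1]$,

$$f_{\mathbf a}(\zeta)-f_{\mathbf a}(0)=\frac1\pi\int_{\mathbb R}\frac{\phi_0(t)-\phi_\zeta(t)}{t^2}\,dt,$$

because the imaginary part of the integrand is odd and integrable. By (17), the right-hand side is holomorphic on $\mathcal U$ and has modulus at most $C_2\|\mathbf a\|_2$. By (13) and (14), $F-F(0)$ thus extends to a holomorphic function on $\mathcal U$ bounded by $9DC_2$.

There is $\tau\in(0,\eta/4)$ such that every holomorphic function on $\mathcal U$ that is bounded by $9DC_2$, and by $\tau$ on $[0,\zeta_0]$, has modulus at most $\eta/4$ at the point $1$. Otherwise, Montel's theorem would produce a nonzero holomorphic function on $\mathcal U$ vanishing on $[0,\zeta_0]$. Choose $\delta$ and $s_0$ with $2C_0(\delta+s_0^{-1/2})\le\tau$. Then (16) gives $|F(1)-F(0)|\le\eta/4$ and $|F(0)|\le\eta/4$, and (15) completes the proof. □

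The next lemma is the core of the argument. It says that an enlargement captures a part of $\mathbf x$ comparable to the residual. The proof splits random variables into bounded and peaked parts, an idea going back to [7]. A vector missed by $T'$ must have a large peaked part, whereas a vector missed by $T''$ cannot.

**Lemma 5.** *Let $\mathbf y=\mathbf{Ax}+\mathbf e$ with $\mathbf x$ $s$-sparse, and assume $\delta_t\le\varepsilon^2$ for $t=|T|+(K+1/\varepsilon+1)s$. Then $|T^+|\le|T|+(K+1/\varepsilon)s$ and*

$$\varepsilon R(T)\le\|\mathbf{Ax}_{T^+\setminus T}+\mathbf e\|_1. \tag{18}$$

*Proof.* The case $R(T)=0$ is trivial, so by scaling we assume $R(T)=1$.

We first estimate $\ell=\ell(a)$ for $a\in\mathcal G$. It is well defined, because $a\|\mathbf A\mathbf 1_1\|_1\le2(1+\varepsilon^2)\le3$. Lemma 3(c),(d) applied to $a(\mathbf 1_1+\dots+\mathbf 1_\ell)$ give $\ell M(a)\le10$. If $\ell<s$, the same statements applied to $a(\mathbf 1_1+\dots+\mathbf 1_{\ell+1})$ give $(\ell+1)M(a)\ge1$. Thus

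$$M(a)/10\le1/\ell(a)\le2M(a)+1/s. \tag{19}$$

For $\omega\ge0$, the function $\psi(r,\omega)$ is nondecreasing in $|r|$ and in $\omega$, and $0\le\psi(r,\omega)\le\min\{|r|,\omega\}$. In particular $0\le\Phi\le1$. By (6), the final vector $\mathbf w$ therefore satisfies $\sum_{j\in T''}1/\ell(w_j)\le1/\varepsilon$. This gives $|T''|\le s/\varepsilon$, and hence the bound on $|T^+|$. With (19) and Lemma 3(c), it also gives $\|\mathbf w\|_\mu\le1+10/\varepsilon$.

Put $\mathbf u:=\mathbf x_{\overline{T^+}}$, $\mathbf h:=\mathbf x_T-\mathbf z^T$ and $\mathbf f:=\mathbf{Ax}_{T^+\setminus T}+\mathbf e$, so that $\mathbf r=\mathbf A(\mathbf u+\mathbf h)+\mathbf f$. Suppose, for a contradiction, that $\|\mathbf f\|_1<\varepsilon$. Then (2) and Lemma 3 give

$$\|\mathbf u\|_\infty\le/\!\!/\mathbf u+\mathbf h/\!\!/\le1.01,\qquad\|\mathbf u\|_\mu\le3,\qquad\sum_jM(u_j)\le9,$$

and consequently

$$/\!\!/\mathbf u+\mathbf h/\!\!/+\|\mathbf u\|_\mu+\|\mathbf w\|_\mu\le11/\varepsilon. \tag{20}$$

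With $X_j:=u_j\xi_j$ and $L:=10^6$, measure the peaked part of $\mathbf u$ by

$$\Lambda:=\sum_j\mathbb E\big(|X_j|\,1_{\{|X_j|>L\}}\big).$$

*The choice of $T'$ forces $\Lambda\ge1/4$.* Let $\mathbf g:=\mathbf A^*\mathbf v$. By (5), $\langle\mathbf g,\mathbf u\rangle=1-\langle\mathbf v,\mathbf f\rangle\ge1-\varepsilon$. In particular $\mathbf u\ne\mathbf 0$, so $|T'|=Ks$. Form $\widetilde{\mathbf u}$ by placing $K$ disjoint copies of the nonzero moduli $|u_j|$ inside $T'$, with the signs of $\mathbf g$. Since $\mathbf u$ vanishes on $T'$, where $|g_j|$ is largest,

$$K(1-\varepsilon)\le\langle\mathbf g,\widetilde{\mathbf u}\rangle\le\|\mathbf A\widetilde{\mathbf u}\|_1\le2(1+\varepsilon^2)\|\widetilde{\mathbf u}\|_\mu.$$

On the other hand, separating the terms of modulus above and below $L$ gives

$$\|\widetilde{\mathbf u}\|_\mu\le K\Lambda+\Big(K\sum_j\mathbb E\big(X_j^21_{\{|X_j|\le L\}}\big)\Big)^{1/2}\le K\Lambda+\sqrt{9K(1+L)}\le K(\Lambda+0.1).$$

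Hence $\Lambda\ge0.49-0.1\ge1/4$.

*The choice of $T''$ forces $\Lambda<1/4$.* For $j\in\mathrm{supp}(\mathbf u)$, let $\widehat u_j$ be the least element of $\mathcal G$ that is at least $|u_j|$, and let $\widehat u_j:=0$ for other $j$. Then $\widehat u_j\le2|u_j|+1/s$, so $\|\widehat{\mathbf u}\|_\mu\le7$ and $\sum_jM(\widehat u_j)\le49$.

The function $y\mapsto\psi(r,\sqrt y)$ is nondecreasing and concave, so its increments are subadditive. This is the diminishing returns property behind greedy covering [12]. The supports of $\mathbf u$ and $\mathbf w$ are disjoint, and (6) fails at termination. Using (19), we obtain

$$\Phi(\mathbf w+\mathbf u)-\Phi(\mathbf w)\le\sum_{j\in\mathrm{supp}(\mathbf u)}\big(\Phi(\mathbf w+\widehat u_j\mathbf 1_j)-\Phi(\mathbf w)\big)\le\sum_{j\in\mathrm{supp}(\mathbf u)}\frac{\varepsilon}{\ell(\widehat u_j)}\le99\varepsilon. \tag{21}$$

The left-hand side of (21) equals

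$$\sum_i\Big(\Omega_i(\mathbf w+\mathbf u)-\Omega_i(\mathbf w)-\sqrt{r_i^2+\Omega_i(\mathbf w+\mathbf u)^2}+\sqrt{r_i^2+\Omega_i(\mathbf w)^2}\Big).$$

Replacing $\mathbf r$ by $\mathbf A(\mathbf u+\mathbf h)$ changes it by at most $2\varepsilon$. Lemma 3(d) then applies to each of the four sums, with an error of at most $\varepsilon^2\cdot11/\varepsilon$ by (20). Writing $Z:=Z_{\mathbf u+\mathbf h}$, we conclude that

$$\mathbb E\big(\psi(Z,Q_{\mathbf w+\mathbf u})-\psi(Z,Q_{\mathbf w})\big)\le(99+2+44)\varepsilon=145\varepsilon. \tag{22}$$

The integrand in (22) is nonnegative, and we bound it from below on suitable events. For $j\in\mathrm{supp}(\mathbf u)$, let

$$Y_j:=|Z-X_j|+Q_{\mathbf u-u_j\mathbf 1_j}+Q_{\mathbf w},\qquad\mathcal E_j:=\{|X_j|>L,\ Y_j\le L/4\}.$$

These events are disjoint, because $Y_j\ge|X_l|$ for $l\ne j$. Since $h_j=w_j=0$, the variable $Y_j$ is independent of $X_j$. By (20) its mean is at most $11/\varepsilon\le L/8$, so $\mathbb P(Y_j\le L/4)\ge1/2$. On $\mathcal E_j$,

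$$\psi(Z,Q_{\mathbf w+\mathbf u})\ge\psi\big(\tfrac34|X_j|,|X_j|\big)=\tfrac12|X_j|,\qquad\psi(Z,Q_{\mathbf w})\le Q_{\mathbf w}\le\tfrac14|X_j|.$$

The left-hand side of (22) is therefore at least $\Lambda/8$. Thus $\Lambda\le1160\varepsilon<1/4$, which is the desired contradiction. □

The last lemma handles the sparsity levels not covered by Lemma 4.

**Lemma 6.** *Let $\mathbf y=\mathbf{Ax}+\mathbf e$ with $\mathbf x$ supported on a set $S$ of size $s$, and assume $\delta_{2s}\le\delta:=1/(100s)$. Then some leaf $T$ of the tree defined by (8) satisfies $R(T)\le100s\|\mathbf e\|_1$.*

*Proof.* The quantity $R$ does not increase along a branch, and $R(S)\le\|\mathbf e\|_1$. So it suffices to show that a node $T\subsetneq S$ with $\|\mathbf e\|_1<\delta R(T)$ has a child contained in $S$.

Scale so that $R(T)=1$, and put $\mathbf u:=\mathbf x-\mathbf z^T$. This vector is supported on $S$, and $\mathbf r=\mathbf{Au}+\mathbf e$ gives $/\!\!/\mathbf u/\!\!/\le1.03$. The minimality of $R(T)$ gives

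$$1\le\|\mathbf{Ax}_{\overline T}+\mathbf e\|_1\le(1+\delta)\|\mathbf x_{\overline T}\|_1+\delta.$$

Hence $0.98/s\le|u_j|\le1.03$ for some $j\in S\setminus T$. Replacing $(\mathbf x,\mathbf e)$ by $(-\mathbf x,-\mathbf e)$ exchanges the roles of $j_+$ and $j_-$, so we may assume $u_j>0$.

The convex function $a(t):=/\!\!/\mathbf u+(t-u_j)\mathbf 1_j/\!\!/$ satisfies $|t|\le a(t)\le1.03+|t|$, and $a\le1.03$ on $[0,u_j]$. For $l\notin S$, deleting the $j$th entry and exchanging the indices $j$ and $l$ shows that $/\!\!/\mathbf u-t\mathbf 1_l/\!\!/\ge a(-t)$. For $0\le t\le4$, property (2) then gives

$$\|\mathbf r-t\mathbf A\mathbf 1_j\|_1\le a(u_j-t)+7\delta,\qquad\|\mathbf r-t\mathbf A\mathbf 1_l\|_1\ge a(-t)-7\delta.$$

The integral in (8) for $j$, minus the one for $l$, is thus at most

$$\int_0^{u_j}a-\int_{-4}^{u_j-4}a+56\delta\le u_j(1.03-2.97)+\frac{0.56}s<0.$$

Consequently $j_+\in S$. □

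The two theorems can now be established.

*Proof of Theorem 1.* Replacing $(\mathbf x,\mathbf e)$ by $(\mathbf x_S,\mathbf{Ax}_{\overline S}+\mathbf e)$ leaves $\mathbf y$ unchanged, so we assume that $\mathbf x$ is supported on $S$. The first inequality of (9) follows from Lemma 3(a),(b). Let $\delta$ and $s_0$ be given by Lemma 4 for $D=10^{22}$ and $\eta=\varepsilon^2$, and set $c:=\min\{\delta,1/(100s_0)\}$.

If $s<s_0$, then Lemma 6 and (2) give $/\!\!/\mathbf x-\mathbf x^n/\!\!/\le2(100s_0+1)\|\mathbf e\|_1$ for $n\ge1$.

If $s\ge s_0$, then $\delta_{Ds}\le\varepsilon^2$. Since $2+J(K+1/\varepsilon)\le D$, Lemma 5 applies to each of $T_0,\dots,T_{J-1}$ in (7). The vectors $\mathbf x$ and $\mathbf x-\mathbf x^n$ agree outside $T_0$. By Lemma 3(b), some $q<J$ therefore satisfies

$$\|\mathbf x_{T_{q+1}\setminus T_q}\|_\mu\le\|\mathbf x-\mathbf x^n\|_\mu/\sqrt J.$$

For this $q$, the bound (18) gives

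$$R(T_J)\le R(T_q)\le\frac1\varepsilon\Big(\frac3{\sqrt J}\|\mathbf x-\mathbf x^n\|_\mu+\|\mathbf e\|_1\Big).$$

The vector $H_s(\mathbf z)$ is a best $s$-sparse approximation of $\mathbf z$ in the norm $\|\cdot\|_\mu$. With (2) and Lemma 3(a), this yields

$$\|\mathbf x-\mathbf x^{n+1}\|_\mu\le2\|\mathbf x-\mathbf z^{T_J}\|_\mu\le6\big(R(T_J)+\|\mathbf e\|_1\big)\le\tfrac12\|\mathbf x-\mathbf x^n\|_\mu+6(1+1/\varepsilon)\|\mathbf e\|_1.$$

Iterating and applying Lemma 3(a) once more proves (9). □

*Proof of Theorem 2.* As before, assume that $\mathbf x$ is supported on $S$. Put $\mathbf u^n:=\mathbf x-\mathbf x^n$, $\rho:=\|\mathbf y-\mathbf{Ax}^n\|_1$ and $\mathbf g:=\mathbf A^*\mathrm{sgn}(\mathbf y-\mathbf{Ax}^n)$. Let $U$ be the index set retained by $H_k$ in (4). Let $T:=S\cup\mathrm{supp}(\mathbf x^n)\cup U$ and $\mathbf z:=(\mathbf x^n+\rho\,\mathbf g/b^2)_T$.

The descent step is treated as in [5]. We have $\|\mathbf g_T\|_2^2\le\|\mathbf{Ag}_T\|_1\le\frac98b\|\mathbf g_T\|_2$ and $\langle\mathbf u^n,\mathbf g\rangle\ge\rho-\|\mathbf e\|_1$. Moreover, $\frac78/\!\!/\mathbf u^n/\!\!/\le\rho+\|\mathbf e\|_1$ and $\frac{47}{64}(\frac78)^2>0.55$. Hence, for an absolute constant $C$,

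$$\|\mathbf x-\mathbf z\|_2^2\le\|\mathbf u^n\|_2^2-\frac{\frac{47}{64}\rho^2-2\rho\|\mathbf e\|_1}{b^2}\le\|\mathbf u^n\|_2^2-\frac{0.55/\!\!/\mathbf u^n/\!\!/^2-C\|\mathbf e\|_1^2}{b^2}. \tag{23}$$

For the thresholding step we adapt the relative concavity estimate of [10], measuring the loss in the outer norm. Let $\theta:=\|\mathbf z_{\overline U}\|_\infty$. Since $\mathbf x-\mathbf z=\mathbf u^{n+1}-\mathbf z_{\overline U}$,

$$\|\mathbf x-\mathbf z\|_2^2\ge\|\mathbf u^{n+1}\|_2^2-2\theta\|\mathbf u^{n+1}_{\overline U}\|_1.$$

The vector $\mathbf u^{n+1}_{\overline U}=\mathbf x_{\overline U}$ is $s$-sparse, so $\alpha_s\|\mathbf u^{n+1}_{\overline U}\|_1\le\sqrt s\,/\!\!/\mathbf u^{n+1}/\!\!/$. If $\theta>0$, then $\mathbf u^{n+1}$ has $k-s$ entries of modulus at least $\theta$ in $U\setminus S$, so $\alpha_{k-s}\sqrt{k-s}\,\theta\le/\!\!/\mathbf u^{n+1}/\!\!/$. By (10) and $2/\sqrt{15}<0.52$, it follows that

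$$\|\mathbf x-\mathbf z\|_2^2\ge V_{n+1},\qquad\text{where}\quad V_n:=\|\mathbf u^n\|_2^2-\frac{0.52}{b^2}/\!\!/\mathbf u^n/\!\!/^2. \tag{24}$$

Now $0.48\|\mathbf u^n\|_2^2\le V_n\le\|\mathbf u^n\|_2^2\le8/\!\!/\mathbf u^n/\!\!/^2$. So (23) and (24) give

$$V_{n+1}\le\Big(1-\frac{0.03}{8b^2}\Big)V_n+\frac C{b^2}\|\mathbf e\|_1^2,$$

and (11) follows by iterating and taking square roots.

For (a), since $15\pi^2/4<38$, it suffices to show that $\liminf_j\alpha_j\ge\sigma\sqrt{2/\pi}$, uniformly in $N$. Let $\mathbf z\in\mathbb R^j$ have signs $\epsilon_l\in\{\pm1\}$. Put $W:=j^{-1/2}\sum_l\epsilon_l\xi_l$, $W_l:=W-j^{-1/2}\epsilon_l\xi_l$ and $\chi(t):=\tanh(\lambda t)$. Since $\mathbb E(\xi_l\chi(W_l))=0$,

$$/\!\!/\mathbf z/\!\!/\ge\mathbb E\big(Z_{\mathbf z}\chi(W)\big)=\sum_l\frac{|z_l|}{\sqrt j}\,\mathbb E\Big(\xi_l^2\int_0^1\chi'\big(W_l+tj^{-1/2}\epsilon_l\xi_l\big)\,dt\Big).$$

Let $G$ be standard Gaussian. By Lindeberg's central limit theorem and dominated convergence, the last expectation tends to $\sigma^2\mathbb E\chi'(\sigma G)=\sigma\mathbb E(G\chi(\sigma G))$ as $j\to\infty$, uniformly in $l$ and in the signs. Letting $\lambda\to\infty$ proves the claim.

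For (b), let $\varphi(j):=\mathbb E(\xi_1^2+\dots+\xi_j^2)^{1/2}$. The symmetric function $\|\mathbf z\|_\mu$ is convex in $(|z_l|)_l$ and concave in $(z_l^2)_l$. Averaging over permutations gives

$$\varphi(j)\|\mathbf z\|_1/j\le\|\mathbf z\|_\mu\le\varphi(j)\|\mathbf z\|_2/\sqrt j\qquad\text{for $j$-sparse }\mathbf z.$$

Thus $\alpha_j\ge\varphi(j)/\sqrt{8j}$, and $b:=\min\{\beta,2\varphi(t)/\sqrt t\}$ is admissible, where $t:=2k+s$. Since $k-s\le t\le5(k-s)$ and $\varphi$ is nondecreasing and subadditive, we get $b\le10\sqrt8\,\alpha_{k-s}$. Also $b\le\gamma\alpha_s$. The right-hand side of (10) is therefore at most $12000\gamma^2s$. □

**Remark.** For a fixed subexponential law, the result of [4] shows that the hypotheses on $\mathbf A$ in both theorems hold with high probability when $m\asymp s\ln(eN/s)$. When the law varies with $s$, removing $\gamma$ changes the order of magnitude of the number of measurements certified by (2).

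For example, take the law of (iii) with $p=1/s$ and $s\ge2$, and let $\mathbf b_1,\dots,\mathbf b_m$ be the random rows of $m\mathbf A$. By (12), every $2s$-sparse $\mathbf z$ satisfies $\|\mathbf z\|_1\le16/\!\!/\mathbf z/\!\!/$. Symmetrization, the contraction principle and Bernstein's inequality (see [6]) then give, for $m\ge s\ln(2N)$,

$$\mathbb E\,\delta_{2s}\le\frac{64}m\,\mathbb E\Big\|\sum_i\pm\mathbf b_i\Big\|_\infty\le C\sqrt{\frac{s\ln(2N)}m}.$$

So Theorem 1 applies with probability $0.99$ for $m\asymp s\ln(2N)$. On the other hand, (12) gives $\gamma\ge\sqrt s/e$, and $\delta_t<1$ forces $m\ge\min\{t,N\}$. The hypothesis of [5] therefore requires $m\gtrsim\min\{s^3,N\}$ for this law, and any condition of order $\gamma^2s$ requires $m\gtrsim\min\{s^2,N\}$.
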